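\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
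\DeclareMathOperator{\ran}{ran}

\title{Optimal Estimation of Graphon Eigenvalues\\ in the Degenerate Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple nonzero eigenvalue of a graphon is degenerate if its eigenfunction takes only the values $\pm1$. The corresponding normalized eigenvalue of an $n$-vertex sample has error of order $1/n$, and its limit law is a weighted chi-square series plus a Gaussian edge-noise term. We determine how far this can be improved by an arbitrary estimator when the mode is known to be degenerate and has a fixed spectral gap. The eigenfunction and the latent positions are unknown.

The chi-square series can be removed, and the Gaussian term cannot. At every such graphon $W$, the local asymptotic minimax risk for the adjacency matrix is exactly $2n^{-2}\iint W(1-W)$. Without edge noise the rate itself improves, and it depends on regularity. For the kernel matrix of a piecewise $\alpha$-H\"older graphon the minimax rate is $n^{-1-\alpha}$. For the adjacency matrix of a zero-one graphon whose rows have dimension at most $d>1$, in a nearest-neighbor sense, it is $n^{-1-1/(2d)}$. These rates have no logarithmic factors, and their lower bounds hold when the prescribed gap is small enough and the regularity constant large enough. We also find the exact local minimax risk, at the $\sqrt n$ scale, of every other simple nonzero eigenvalue of a graphon with one degenerate mode. It can vanish even when the sample eigenvalue has a nontrivial Gaussian limit.

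The main tool is a deterministic leave-one-out inequality for regularized Nystr\"om prediction, which holds for every real square matrix.
\end{abstract}

\section{Introduction}

In a dense latent-variable network model, the eigenvalues of the observed matrix serve as estimates of the eigenvalues of an integral operator. \citet{kg} proved consistency and Gaussian limits for sampled kernel matrices. For the largest eigenvalue of a Lipschitz graphon, \citet{ch} found a second regime: when the degree function is constant, the error drops from $n^{-1/2}$ to $n^{-1}$ and the limit contains a weighted chi-square series. Subgraph counts behave in a similar way \citep{bcj}. \citet{aalipur} extended the eigenvalue dichotomy to all measurable graphons and all simple nonzero eigenvalues. In that generality the second regime occurs exactly when the eigenfunction is sign-valued, as it can be for non-leading modes, and neither the rate nor the form of the limit depends on smoothness.

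These theorems describe one statistic, the sample eigenvalue. This paper asks which parts of its error are unavoidable in the degenerate model. We give three answers, each with matching upper and lower bounds. First, the Gaussian edge-noise term is exactly the local minimax error, so the sample eigenvalue is inefficient at every non-constant degenerate graphon. Second, when there is no edge noise the rate $1/n$ can be beaten, and regularity determines by how much. For Lipschitz kernel matrices, the setting of \citet{ch}, the optimal rate is $n^{-2}$, whereas over all measurable graphons it remains $n^{-1}$. Third, one degenerate mode can reduce the $n^{-1/2}$ error of the other modes, and we compute the optimal variance. To our knowledge, the best previously available bounds for these classes were those of the sample statistics, and no matching lower bounds were known.

Our estimator subtracts a control variate built from a Nystr\"om, or pseudoskeleton, approximation \citep{gtz}. That fitted control variates can accelerate Monte Carlo integration is well known \citep{ogc,ps}. In that setting the user supplies functions with known integrals, while here they must be read from the matrix itself. Leave-one-out formulas have been used to estimate Nystr\"om errors by \citet{et} and \citet{lpp}. Our main tool is an inequality which bounds the errors from deleting a row and a column by quantities that involve rows alone or columns alone. The lower bounds use the van Trees inequality and random bumps in the tradition of \citet{bakhvalov}. Their main difficulty is that every alternative must retain an exactly sign-valued eigenfunction.

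Section~\ref{sec:prelim} describes the model and the estimator. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:discussion} discusses their scope. Section~\ref{sec:proofs} and the appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

Let $W:[0,1]^2\to[0,1]$ be a graphon, that is, a symmetric measurable function, and let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$. The kernel matrix $\mathbf K_n$ has off-diagonal entries $W(U_i,U_j)$. The adjacency matrix $\mathbf A_n$ is symmetric and, given the $U_i$, has independent Bernoulli entries above the diagonal with these means. Both have zero diagonal. We observe one matrix $Y\in\{\mathbf A_n,\mathbf K_n\}$, but not the $U_i$. Its noise level is
\[
s_Y(W)=\begin{cases}\bar s(W):=\iint W(1-W),&Y=\mathbf A_n,\\ 0,&Y=\mathbf K_n.\end{cases}
\]
A block model is a graphon that is constant on the products of the cells of a finite partition into sets of positive measure.

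Write $T_W$ for the integral operator with kernel $W$. List its positive eigenvalues as $\lambda_1\ge\lambda_2\ge\cdots$ and its negative eigenvalues as $\lambda_{-1}\le\lambda_{-2}\le\cdots$, padding both lists with zeros. We use the same convention for symmetric matrices. Let $\varphi_k$ be orthonormal eigenfunctions for the nonzero eigenvalues, so that $\norm{\varphi_k}_\infty\le1/|\lambda_k|$. Weyl's inequality gives $|\lambda_k(W)-\lambda_k(W')|\le\norm{W-W'}_2$. If $\lambda_k$ is simple and nonzero, then $\varphi_k$ depends continuously on $W$ in $L^2$, up to sign.

For comparison we recall \citet[Theorem 3.3 and Corollaries 3.6--3.7]{aalipur}. Let $\lambda_k$ be simple and nonzero. If $\varphi_k^2$ is not constant, then
\begin{equation}\label{eq:old1}
\sqrt n\,\bigl(\lambda_k(Y)/n-\lambda_k\bigr)\Rightarrow
\mathcal N\bigl(0,\lambda_k^2\Var(\varphi_k(U_1)^2)\bigr).
\end{equation}
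If $\varphi_k^2=1$, then, for an explicit constant $c_Y(W)$ and independent standard normals $Z_j$,
\begin{equation}\label{eq:old2}
n\bigl(\lambda_k(Y)/n-\lambda_k\bigr)\Rightarrow c_Y(W)
+\sum_{j\ne0,k}\frac{\lambda_k\lambda_j}{\lambda_k-\lambda_j}(Z_j^2-1)
+\sqrt{2s_Y(W)}\,Z_0 .
\end{equation}

We now define the estimator of a degenerate eigenvalue $\lambda_r$. In any dimension, let $\Pi$ be the orthogonal projection onto $\one^\perp$. For a matrix $Z$ and $\kappa>0$, put
\[
\Gamma_\kappa(Z)=Z\T(ZZ\T+\kappa I)^{-1}.
\]
Let $v$ be a unit eigenvector for $\lambda_r(Y)$, with an arbitrary measurable choice if this eigenvalue is zero or multiple. With $\sgn0=1$, set
\[
X_{ij}=\sgn(v_i)\sgn(v_j)Y_{ij}.
\]
Split the vertices into two sets of landmarks, $L=\{1,\dots,m\}$ and $R=\{m+1,\dots,2m\}$, and $N=n-2m\ge2$ remaining vertices. Define
\begin{equation}\label{eq:est}
\widehat\lambda_{m,\kappa}=\frac1{N(N-1)}\sum_{\substack{i,j>2m\\ i\ne j}}
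\bigl(X_{ij}-X_{iR}\,\Gamma\,X_{Lj}\bigr),
\qquad\Gamma=\Gamma_\kappa(\Pi X_{LR}\Pi),
\end{equation}
clipped to $[-1,1]$. Here $X_{iR}$ is a row vector and $X_{Lj}$ is a column vector.

\section{Main Results}\label{sec:main}

\begin{assumption}\label{ass}
Fix a nonzero integer $r$ and a number $\gamma\in(0,1)$.
\begin{enumerate}
\item \textup{(\textbf{Spectral gap})} The eigenvalue $\lambda_r$ is simple and nonzero, and $\dist(\lambda_r,\spec(T_W)\setminus\{\lambda_r\})>\gamma$.
\item \textup{(\textbf{Degeneracy})} $\varphi_r^2=1$ almost everywhere.
\end{enumerate}
\end{assumption}

Let $\cD$ be the class of graphons satisfying Assumption~\ref{ass}, and abbreviate $\lambda=\lambda_r$ and $\phi=\varphi_r$. Since $0\in\spec(T_W)$, we have $|\lambda|>\gamma$. Our estimators use $r$, but not $\gamma$ or $\phi$.

\begin{remark}\label{rem:stable}
Let $W_0\in\cD$. Suppose that a graphon $W$ is close enough to $W_0$ in $L^2$ and has a sign-valued eigenfunction whose eigenvalue is within $\gamma/2$ of $\lambda_r(W_0)$. By Weyl's inequality, $W\in\cD$ and that eigenvalue is $\lambda_r(W)$. We use this for all the perturbations below.
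\end{remark}

For $W_0\in\cD$, the local risk of an estimator $\widehat t=\widehat t(Y)$ of $\lambda_k$ is
\[
\mathcal R_{n,\delta}(\widehat t,k)=\sup\bigl\{\E_W(\widehat t-\lambda_k(W))^2:\ W\in\cD,\ \norm{W-W_0}_2\le\delta\bigr\}.
\]

\begin{theorem}[Exact risk of a degenerate eigenvalue]\label{thm:local}
Let $\widehat\lambda=\widehat\lambda_{m,\kappa}$ with $m=\lfloor\sqrt n\rfloor$ and $\kappa=m^{3/2}$. For every $W_0\in\cD$ and either choice of $Y$,
\[
n\bigl(\widehat\lambda-\lambda_r(W_0)\bigr)\Rightarrow\mathcal N\bigl(0,2s_Y(W_0)\bigr)\quad\text{under }W_0,
\]
and, with the infimum taken over all estimators,
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\widehat t}n^2\mathcal R_{n,\delta}(\widehat t,r)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n^2\mathcal R_{n,\delta}(\widehat\lambda,r)=2s_Y(W_0).
\]
\end{theorem}

Thus only the last term of \eqref{eq:old2} is unavoidable. The series in \eqref{eq:old2} vanishes only if $W=\lambda\,\phi\otimes\phi$, which forces a nonnegative $W$ to be constant. At every other graphon in $\cD$, the limit law of the sample eigenvalue has strictly larger variance than that of $\widehat\lambda$.

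When $s_Y=0$, Theorem~\ref{thm:local} gives an error $o_p(1/n)$ at each fixed graphon. To find uniform rates, we use two families of classes.

For $\alpha>0$, let $\mathcal H_\alpha(B)$ consist of the graphons for which $[0,1]$ splits into intervals of length at least $1/B$ such that $W$ has $C^\alpha$ norm at most $B$ on each product of two intervals. With $p=\lceil\alpha\rceil$, this means that the derivatives of order less than $p$ are bounded by $B$, and those of order $p-1$ are $(\alpha-p+1)$-H\"older with constant $B$. Let $\mathcal H_0(B)$ be the class of all graphons.

For $d>1$, let $\mathcal Z_d(B)$ consist of the $\{0,1\}$-valued graphons such that, for all $j\ge1$,
\begin{equation}\label{eq:dim}
(\E\rho_j^3)^{1/3}\le Bj^{-1/d},\qquad
\rho_j=\min_{1\le l\le j}\norm{W(U_0,\cdot)-W(U_l,\cdot)}_1,
\end{equation}
where $U_0$ is a further independent uniform variable. The distance between rows is the neighborhood distance of \citet{ls}. If each ball of radius $u\le1$ has measure at least $cu^d$, then $\Prob(\rho_j>u)\le e^{-cju^d}$, and \eqref{eq:dim} holds with $B=B(c,d)$.

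\begin{theorem}[Minimax rates without edge noise]\label{thm:rates}
Consider either of the following settings:
\[
\begin{array}{llll}
\textup{(H)}&Y=\mathbf K_n,&\mathcal C=\cD\cap\mathcal H_\alpha(B),&\beta=\alpha\ge0;\\[2pt]
\textup{(Z)}&Y=\mathbf A_n,&\mathcal C=\cD\cap\mathcal Z_d(B),&\beta=1/(2d),\ d>1.
\end{array}
\]
\begin{enumerate}
\item \textbf{Upper bound.} With $m=\lfloor n/3\rfloor$ and $\kappa=m^{1-2\beta}$,
\[
\sup_{W\in\mathcal C}\E_W(\widehat\lambda_{m,\kappa}-\lambda_r)^2\le Cn^{-2-2\beta}.
\]
\item \textbf{Adaptation.} There is one estimator $\widetilde\lambda$, depending only on $Y$ and $r$, such that for each of these classes $\widetilde\lambda-\lambda_r=O_p(n^{-1-\beta})$ uniformly over $W\in\mathcal C$.
\item \textbf{Lower bound.} Suppose that $\gamma<1/(4r^2)$ and that $B$ is large enough in terms of $r$, $\gamma$ and $\beta$. Then, for all large $n$,
\[
\inf_{\widehat t}\sup_{W\in\mathcal C}\Prob_W\bigl(|\widehat t-\lambda_r|\ge cn^{-1-\beta}\bigr)\ge\tfrac14,
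\]
even if $\widehat t$ may also use $U_1,\dots,U_n$.
\end{enumerate}
The positive constants $c,C$ depend only on the class.
\end{theorem}

\subsection{Proof strategy}

The signs $\phi(U_i)$ can be recovered exactly with very high probability. Once they are absorbed into the matrix, every entry has conditional mean $\lambda$ given either endpoint. A contrast between the entries joining a new vertex to the landmarks therefore has known mean zero. It follows that the term subtracted in \eqref{eq:est} adds no bias, and that the root mean square error is of order at most $1/n$ times the error of predicting one entry from the landmarks. Lemma~\ref{lem:loo} bounds this prediction error by the cost of writing one row as an affine combination of the others. That combination is used only in the analysis, so it may depend on the unobserved positions.

For the lower bound in Theorem~\ref{thm:local}, we perturb the edge probabilities and restore degeneracy by an undetectable change of block sizes. For Theorem~\ref{thm:rates}, we restore it on the part of the latent space that the sample misses.

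\subsection{Implications for the other modes}

Let $k\ne r$, let $v'$ be a unit eigenvector for $\lambda_k(Y)$, and put
\[
\widehat f_i=\frac{\lambda_k(Y)}n\bigl(n(v_i')^2-1\bigr),\qquad
\mathsf H=\frac{\Pi X\Pi}n,\qquad\mathsf d=\frac{\Pi X\one}n,\qquad\tau=\frac1{\log n}.
\]
Define $\widehat\mu=\lambda_k(Y)/n-n^{-1}\widehat f\,\T\mathsf H(\mathsf H^2+\tau^2I)^{-1}\mathsf d$, clipped to $[-1,1]$.

\begin{theorem}[Exact risk of the other eigenvalues]\label{thm:other}
Let $W_0\in\cD$, and suppose that $\lambda_k(W_0)$ is simple and nonzero for some $k\ne r$. Let $\mathsf P_0$ be the orthogonal projection onto $\ker T_{W_0}$, and put, at $W_0$,
\[
V_k=\lambda_k^2\norm{\mathsf P_0(\varphi_r\varphi_k^2)}_2^2
=\lambda_k^2\Bigl(\Var(\varphi_k(U_1)^2)-\sum_{j\ne r:\,\lambda_j\ne0}\ip{\varphi_r\varphi_k^2}{\varphi_j}^2\Bigr).
\]
For either choice of $Y$, we have $\sqrt n(\widehat\mu-\lambda_k)\Rightarrow\mathcal N(0,V_k)$ under $W_0$, and
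\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\widehat t}n\mathcal R_{n,\delta}(\widehat t,k)
=\lim_{\delta\downarrow0}\limsup_{n\to\infty}n\mathcal R_{n,\delta}(\widehat\mu,k)=V_k.
\]
\end{theorem}

The two expressions for $V_k$ agree by Parseval's identity, and the second shows the gain over \eqref{eq:old1}. The formula has the familiar form of an efficiency bound under moment restrictions \citep{chamberlain}. Here the restrictions are $\int\varphi_r\varphi_j=0$, and the functions in them are unknown.

\section{Examples}\label{sec:examples}

\subsection{Two equal blocks}

Take two equal blocks with edge probability $4/5$ within blocks and $1/5$ between them, as in \citet{aalipur}. The second eigenvalue $3/10$ is degenerate. For the adjacency matrix, the limit in \eqref{eq:old2} has variance $9/8+8/25$. Theorem~\ref{thm:local} gives the optimal variance $8/25$, smaller by a factor of about $4.5$. The estimator is not told that the graphon is a block model.

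\subsection{Unequal blocks with equal degrees}

Take blocks of sizes $1/3$ and $2/3$, with within-block probabilities $4/5$ and $1/2$ and cross probability $1/5$. All degrees equal $2/5$, so the first mode is degenerate. The second is not: $\lambda_2=1/5$, its eigenfunction takes the values $\sqrt2$ and $-1/\sqrt2$, and the variance in \eqref{eq:old1} is $1/50$. Nevertheless $V_2=0$. Indeed, in any block model with an invertible probability matrix, functions that are constant on blocks are orthogonal to $\ker T_W$. In every such model, one degenerate mode allows all the other simple nonzero eigenvalues to be estimated with error $o_p(n^{-1/2})$.

\subsection{Geometric graphs and bounded VC dimension}

Join two uniform points of the sphere $S^d$, $d\ge2$, when their angle is less than a fixed number in $(0,\pi)$. This graphon is regular and connected, so its first mode is simple and degenerate. The distance between two rows is at most a constant times the angle, which gives \eqref{eq:dim}. The edge density $\lambda_1$ is therefore estimated with error $O_p(n^{-1-1/(2d)})$, with no knowledge of the geometry.

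The same upper bound holds for every zero-one graphon in $\cD$ whose rows have VC dimension at most $d$, provided $d\ge4$. By \citet{haussler}, the rows split into at most $C_du^{-d}$ sets of $L^1$ diameter at most $u$. The probability that $U_0$ is alone in its set is at most the number of sets divided by $j+1$. Hence $\Prob(\rho_j>u)\le C_du^{-d}/j$, which implies \eqref{eq:dim} for $d>3$.

\section{Discussion}\label{sec:discussion}

The limit law of the sample eigenvalue does not depend on smoothness, but the best achievable accuracy does. Theorem~\ref{thm:rates} with $\alpha=0$ shows that the rate in \eqref{eq:old2} cannot be improved uniformly over measurable graphons, even from the kernel matrix and the latent positions. For kernel matrices, any positive amount of H\"older regularity improves it by a power of $n$.

These gains use degeneracy as a constraint on the model. At a fixed graphon with $\lambda_r$ simple and nonzero, the constraint can be tested first. Use $\widehat\lambda$ if $\sum_i(\sqrt n|v_i|-1)^2\le\sqrt n$, and use $\lambda_r(Y)/n$ otherwise. By the alignment estimate \eqref{eq:align}, which does not use degeneracy, this rule selects the correct regime with probability tending to one. The resulting estimator has a Gaussian limit in both regimes. This is a pointwise statement, and we claim no uniformity over nearly degenerate graphons.

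Several questions remain. Our lower bound for zero-one graphons concerns $\mathcal Z_d(B)$ with $d>1$, and we have not proved it for graphons of VC dimension $d$. When $V_k=0$, Theorem~\ref{thm:other} does not identify the next rate. Sparse graphs are not covered.

\section{Proofs of the main theorems}\label{sec:proofs}

Put $F(x,y)=\phi(x)W(x,y)\phi(y)$ and $X^\circ_{ij}=\phi(U_i)\phi(U_j)Y_{ij}$. Degeneracy gives
\begin{equation}\label{eq:regular}
\int_0^1F(x,y)\,dy=\lambda\quad\text{for almost every }x.
\end{equation}
Let $\lambda^\circ_{m,\kappa}$ be the average in \eqref{eq:est}, computed from $X^\circ$ and not clipped. By Lemma~\ref{lem:sign}, $X=X^\circ$ outside an event of probability $Ce^{-cn}$, uniformly over $\cD$. Clipping cannot increase the error, so it suffices to bound the error of $\lambda^\circ_{m,\kappa}$.

Let $M$ be an $(m+1)\times(m+1)$ submatrix of $X^\circ$ whose row and column vertices are disjoint. Number its rows $M_0,\dots,M_m$, and relabel their latent positions $U_0,\dots,U_m$. Set
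\begin{equation}\label{eq:ell}
\ell=\min\Bigl\{\norm c^2+\kappa^{-1}\Bigl\lVert M_0-\sum_{l=1}^mc_lM_l\Bigr\rVert^2:\ \sum_{l=1}^mc_l=1\Bigr\}.
\end{equation}
Lemma~\ref{lem:variance} gives the basic bound
\begin{equation}\label{eq:master}
\E(\lambda^\circ_{m,\kappa}-\lambda)^2\le\frac2{N(N-1)}\cdot\frac\kappa{m+1}\,\E\bigl[\ell(1+\ell)^2\bigr].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Upper bound.}
Equal weights in \eqref{eq:ell} give the deterministic bound $\ell\le1/m+4(m+1)/\kappa=o(1)$.

To bound $\E\ell$, fix a partition $\mathcal P$ of $[0,1]$ into $q$ cells. Let $F_{\mathcal P}(x,y)$ be the average of $F(\cdot,y)$ over the cell of $x$. Suppose that $n_0$ of the points $U_1,\dots,U_m$ lie in the cell of $U_0$. Give them equal weights if $n_0\ge1$, and take $c=(1,0,\dots,0)$ otherwise. Then
\[
\E\norm c^2\le2\,\E(n_0+1)^{-1}\le2q/(m+1).
\]
Fix a column, and condition on its latent position and on the cells of $U_0,\dots,U_m$. Its entries in the rows from the cell of $U_0$ are independent and identically distributed. Their variance $\sigma^2\le1$ has expectation $s_Y(W)+\norm{F-F_{\mathcal P}}_2^2$. The corresponding coordinate of $M_0-\sum_lc_lM_l$ has conditional second moment $\sigma^2(1+1/n_0)$ if $n_0\ge1$, and at most $4$ otherwise. In both cases this is at most $\sigma^2+4\norm c^2$. Since $\kappa/(m+1)\le\sqrt m$, we obtain
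\begin{equation}\label{eq:partition}
\frac\kappa{m+1}\E\bigl[\ell(1+\ell)^2\bigr]\le s_Y(W)+\norm{F-F_{\mathcal P}}_2^2+o(1),
\end{equation}
uniformly over $\cD$ for fixed $\mathcal P$. Both terms on the right are continuous in $W\in\cD$ for the $L^2$ norm. Insert this in \eqref{eq:master}, let $n\to\infty$, let $\delta\downarrow0$, and then refine $\mathcal P$. The resulting bound is $2s_Y(W_0)$.

\textbf{Limit law.}
If $s_Y(W_0)=0$, the upper bound already proves the claim. Otherwise $|\lambda|<1$, so clipping is asymptotically irrelevant. Write $\lambda^\circ_{m,\kappa}-\lambda$ as the average of the variables $\Delta_{ij}$ of Lemma~\ref{lem:variance}, and put $\varepsilon_{ij}=X^\circ_{ij}-F(U_i,U_j)$. The variable $\varepsilon_{ij}$ is centered given the latent positions and all other edges, and these determine $\Delta_{ij}-\varepsilon_{ij}$. Hence Lemma~\ref{lem:variance} and \eqref{eq:partition} give
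\[
\E(\Delta_{ij}-\varepsilon_{ij})^2=\E\Delta_{ij}^2-\bar s(W_0)\to0.
\]
The differences $\Delta_{ij}-\varepsilon_{ij}$ also satisfy \eqref{eq:canonical}, so they are uncorrelated over distinct unordered pairs. Therefore
\[
n(\lambda^\circ_{m,\kappa}-\lambda)=\frac{2n}{N(N-1)}\sum_{2m<i<j}\varepsilon_{ij}+o_p(1).
\]
Given the latent positions, the terms on the right are independent, centered and uniformly $O(1/n)$. Their total variance tends in probability to $2\bar s(W_0)$. Lindeberg's theorem gives the limit.

\textbf{Lower bound.}
Only $Y=\mathbf A_n$ needs a proof. By Lemma~\ref{lem:block}, there is a block model $W_*\in\cD$ with $\norm{W_*-W_0}_2<\delta$ whose probability matrix $\mathsf B$ is invertible and has entries in $(0,1)$. Let $w$ be its vector of block sizes and $\phi_a$ the sign on block $a$. Put
\[
\mathsf F_{ab}=\phi_a\mathsf B_{ab}\phi_b,\qquad\mathsf S_{ab}=\mathsf B_{ab}(1-\mathsf B_{ab}),
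\]
so that $\mathsf Fw=\lambda_r(W_*)\one$. For small $\theta$, define
\[
\Psi(\theta)=\frac1{\one\T(\mathsf F+\theta\mathsf S)^{-1}\one},\qquad
w_\theta=\Psi(\theta)(\mathsf F+\theta\mathsf S)^{-1}\one.
\]
Then $w_0=w$, the vector $w_\theta$ is a positive probability vector, and $(\mathsf F+\theta\mathsf S)w_\theta=\Psi(\theta)\one$. Let $W_\theta$ have probabilities $\mathsf B_{ab}+\theta\phi_a\phi_b\mathsf S_{ab}$ and block sizes $w_\theta$, the blocks being altered on a set of measure $O(|\theta|)$. For small $\theta$ it belongs to $\cD$, lies within $\delta$ of $W_0$, and has $\lambda_r(W_\theta)=\Psi(\theta)$. Differentiation gives
\[
\Psi'(0)=w\T\mathsf Sw=\bar s(W_*).
\]
Reveal the block labels as well as the graph. The labels carry Fisher information $O(n)$. The edges carry $\binom n2I_e(\theta)$, where $I_e$ is continuous and
\[
I_e(0)=\sum_{a,b}w_aw_b\frac{\mathsf S_{ab}^2}{\mathsf B_{ab}(1-\mathsf B_{ab})}=\bar s(W_*).
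\]
By \eqref{eq:vt}, $\liminf_n\inf_{\widehat t}n^2\mathcal R_{n,\delta}(\widehat t,r)\ge2\bar s(W_*)\ge2\bar s(W_0)-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
In both settings $Y=\mathbf K_n$ almost surely.

\textbf{Upper bound.}
We claim that for $1\le j\le m$ there are weights $c_1,\dots,c_j$, depending on $U_0,\dots,U_j$, such that
\begin{equation}\label{eq:reproduce}
\sum_{l\le j}c_l=1,\qquad\norm c\le C,\qquad
\Bigl(\E\Bigl\lVert M_0-\sum_{l\le j}c_lM_l\Bigr\rVert^6\Bigr)^{1/3}\le Cmj^{-2\beta}.
\end{equation}
For $\beta=0$, take $c=(1,0,\dots,0)$.

In setting (H) with $\alpha>0$, the function $\lambda\phi=T_W\phi$ is continuous on each interval of the partition. Thus $\phi$ is constant there, and $F(\cdot,y)$ has $C^\alpha$ norm at most $B$ there. Take the interval containing $U_0$, and consider its dyadic subinterval of generation $t\ge0$ that contains $U_0$. Cut this subinterval into $2p$ equal pieces, where $p=\lceil\alpha\rceil$. Call $t$ good if each piece contains one of $U_1,\dots,U_j$.

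If some $t$ is good, take the largest, put $h=2^{-t}$, and select one point from every second piece. Let $c$ be the Lagrange weights for interpolation at $U_0$ from these $p$ points. They reproduce polynomials of degree less than $p$ and satisfy $|c_l|\le(2p)^{p-1}$. If no $t$ is good, put $h=2$ and $c=(1,0,\dots,0)$. By Taylor's theorem in the first case, and trivially in the second, each coordinate of $M_0-\sum_lc_lM_l$ has modulus at most $Ch^\alpha$. Moreover,
\[
\Prob(h>2^{-t})\le\Prob(t\text{ is not good})\le2p\exp\bigl(-j2^{-t}/(2pB)\bigr).
\]
Summing over $t$ gives $\E h^{6\alpha}\le Cj^{-6\alpha}$, which proves \eqref{eq:reproduce}.

In setting (Z), put all the weight on an index $l$ that attains $\rho_j$. If $\phi(U_0)\ne\phi(U_l)$, the eigenvalue equation gives $\rho_j\ge2|\lambda|>2\gamma$. So, whatever the signs, the functions $F(U_0,\cdot)$ and $F(U_l,\cdot)$ differ on a set of measure at most $\rho_j/\gamma$. Given the row positions, $\norm{M_0-M_l}^2$ is then at most four times a binomial variable with mean at most $(m+1)\rho_j/\gamma$. Its conditional third moment is at most $C(1+m\rho_j)^3$. Now \eqref{eq:dim} and $mj^{-1/d}\ge1$ prove \eqref{eq:reproduce}.

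Next let $1\le q\le m$. Apply \eqref{eq:reproduce} to $q$ disjoint groups of $\lfloor m/q\rfloor$ rows, and average the $q$ weight vectors. Their supports are disjoint, so convexity gives
\[
(\E\ell^3)^{1/3}\le C\Bigl(\frac1q+\frac m\kappa\Bigl(\frac qm\Bigr)^{2\beta}\Bigr).
\]
Write $\kappa=um^{1-2\beta}$ with $1\le u\le m^{2\beta}$, and choose $q=\lfloor u^{1/(1+2\beta)}\rfloor$. The right side is at most $Cu^{-1/(1+2\beta)}$. For $m=\lfloor n/3\rfloor$, H\"older's inequality and \eqref{eq:master} yield
\begin{equation}\label{eq:allkappa}
\E(\lambda^\circ_{m,\kappa}-\lambda)^2\le C\kappa n^{-3}u^{-1/(1+2\beta)}.
\end{equation}
The case $u=1$ proves part (1).

\textbf{Adaptation.}
We use the method of \citet{lepski} in the form of intersecting intervals \citep{gn}. Keep $m=\lfloor n/3\rfloor$. For $0\le t\le n$, let $\mathcal I_t$ be the closed interval with center $\widehat\lambda_{m,4^{-t}m}$ and radius $2^{-t}/n$. Let $\widetilde\lambda$ be the midpoint of the last nonempty set among $\mathcal I_0,\ \mathcal I_0\cap\mathcal I_1,\ \dots$. Since $\widetilde\lambda\in\mathcal I_0$, part (1) settles the case $\beta=0$.

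Let $\beta>0$, fix $x\ge1$, and take $n$ large. Let $t_*$ be the largest integer with $2^{t_*}\le m^\beta/x$. By \eqref{eq:allkappa} and Chebyshev's inequality, the probability that $\lambda\notin\mathcal I_t$ for some $t\le t_*$ is at most
\[
Ce^{-cn}+C\sum_{t\le t_*}(4^tm^{-2\beta})^{1/(1+2\beta)}\le Ce^{-cn}+Cx^{-2/(1+2\beta)}.
\]
Outside this event, both $\lambda$ and $\widetilde\lambda$ lie in $\mathcal I_{t_*}$, whose length is at most $4xm^{-\beta}/n$. This proves part (2).

\textbf{Lower bound.}
We use the random kernel $\Theta$ of Lemma~\ref{lem:hidden}. It is built from functions $\chi_{\nu a}$, $\nu\le G$, $a\le J$, and a parameter $t\in\{0,t_1\}$, where $t_1=1/(4J\sqrt G)$. In each setting we construct from $\Theta$ a graphon $W\in\mathcal C$ with two properties. First, $\lambda_r(W)$ depends only on $t$. Second, $Y$ is a fixed function of the $U_i$ and the $\Theta(U_i,U_j)$. By that lemma, the two mixture laws of the data are within total variation distance $1/2$. Under one of them, any estimator therefore errs by at least half the difference between the two eigenvalues, with probability at least $1/4$. The same then holds under some fixed $W$. It remains to make the difference of order $n^{-1-\beta}$.

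\emph{Setting \textup{(H)}.}
By Lemma~\ref{lem:block}, $\cD$ contains a block model $W_0$ with values in $(0,1)$. We may take its blocks to be intervals. Let $\phi$ be its $r$th eigenfunction, and put $G=1$ and $J=4n$. Fix a smooth $\chi\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Put $\chi_{1a}(x)=\sum_{z\in\mathbb Z}\chi(Jx-a-Jz)$. At most two of these functions are nonzero at any point, so the hypothesis of Lemma~\ref{lem:hidden} always holds. Define
\[
W=W_0+\epsilon J^{-\alpha}\Theta .
\]
On each product of blocks, the derivatives of $\Theta$ of order $i$ are $O(J^i)$. Hence $J^{-\alpha}\Theta$ has bounded $C^\alpha$ norm there. For a small fixed $\epsilon$ and large $B$, we have $W\in\mathcal C$ and $\lambda_r(W)=\lambda_r(W_0)+\epsilon J^{-\alpha}t$. The two values differ by $\epsilon J^{-1-\alpha}/4$, as required.

\emph{Setting \textup{(Z)}.}
By Lemma~\ref{lem:block}, $\cD$ contains a zero-one block model $W_0$, whose blocks we take to be intervals. Let $\phi$ be its $r$th eigenfunction. The same lemma gives a model $W_1$ on the same blocks, with values in $(0,1)$, such that $T_{W_1}\phi=\lambda'\phi$ for some $\lambda'$. Fix $\epsilon>0$ with $W_1\pm5\epsilon\in(0,1)$.

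Put $G=\lceil n^{1/d}\rceil$ and $J=\lceil4n/G\rceil$. Cut each block into $GJ$ equal subintervals, labeled by the pairs $(\nu,a)$, and let $\chi_{\nu a}$ be the indicator of the label $(\nu,a)$. Write $\nu(x)$ for the first label of $x$, and $z(x)\in[0,1)$ for the relative position of $x$ in its subinterval. The number of sample points with a given first label is binomial with mean $n/G\le J/4$. By Chernoff's bound, the hypothesis of Lemma~\ref{lem:hidden} fails with probability at most $Ge^{-n/(3G)}$, which tends to zero because $d>1$. Define
\[
W(x,y)=\begin{cases}
W_0(x,y),&\nu(x)\ne\nu(y),\\
1\bigl\{(z(x)+z(y))\bmod1<W_1(x,y)+\epsilon\Theta(x,y)\bigr\},&\nu(x)=\nu(y).
\end{cases}
\]
Integrating first over $z(y)$ gives
\[
T_W\phi=\Bigl((1-G^{-1})\lambda_r(W_0)+G^{-1}(\lambda'+\epsilon t)\Bigr)\phi .
\]
Since $\norm{W-W_0}_2^2\le1/G$, we have $W\in\cD$ for large $n$. The two eigenvalues differ by $\epsilon/(4JG^{3/2})\asymp n^{-1-1/(2d)}$.

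Finally we check \eqref{eq:dim}. Let $w_*$ be the smallest block size. The rows of two points in the same block are within distance $2/G$, so a ball of radius $u\ge2/G$ has measure at least $w_*$. The rows of two points $x,x'$ in the same subinterval are within distance $2|z(x)-z(x')|/G$, so a ball of radius $u<2/G$ has measure at least $w_*u/(2J)$. In that range $J\le5G^{d-1}\le5(2/u)^{d-1}$. Thus every ball of radius $u\le1$ has measure at least $cu^d$, with $c$ independent of $n$, and $W\in\mathcal Z_d(B)$ for large $B$.
\end{proof}

\appendix

\section{Spectral and Leave-One-Out Lemmas}

\begin{lemma}[Localization and exact recovery of signs]\label{lem:sign}
Let $Y$ be either matrix.
\begin{enumerate}
\item For every $\epsilon>0$ and every graphon, $\sup_k|\lambda_k(Y)/n-\lambda_k(W)|\le2\epsilon$ with probability at least $1-Ce^{-cn}$, where $c,C$ depend only on $\epsilon$.
\item For $W\in\cD$, we have $X=X^\circ$ with probability at least $1-Ce^{-cn}$, where $c,C$ depend only on $\gamma$.
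\end{enumerate}
\end{lemma}

\begin{proof}
For $j\ge4$, counting closed walks gives $\E\tr(Y/n)^j=\tr T_W^j+O_j(1/n)$. Generate the edges from independent uniform variables, and group each $U_i$ with the variables of the edges to earlier vertices. Changing one group changes $\tr(Y/n)^j$ by at most $j/n$. By McDiarmid's inequality, this trace is within any fixed distance of $\tr T_W^j$, except with exponentially small probability.

Both spectra lie in $[-1,1]$ and have sum of squares at most one. Let $h$ be continuous and zero near the origin. Approximating $h(x)/x^4$ uniformly by a polynomial shows that $|\tr h(Y/n)-\tr h(T_W)|<1$, except with exponentially small probability. Apply this to the ramps that rise from $0$ at $a$ to $1$ at $a+\epsilon$, for $a\in\{\epsilon,2\epsilon,\dots\}\cap(0,1]$, and to their reflections. If two eigenvalues of the same index $k$ differed by more than $2\epsilon$, one of these functions would have trace at least $|k|$ for one operator and at most $|k|-1$ for the other. This proves (1).

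For (2), put $w=(\phi(U_i))_i$ and $\epsilon=\gamma^2/4$. By Hoeffding's inequality in each row and by (1), the following two statements hold with the required probability: $\norm{Yw/n-\lambda w}_\infty\le\epsilon$, and all eigenvalues of $Y/n$ other than the $r$th are at distance at least $\gamma/2$ from $\lambda$. Let $w'$ be the projection of $w$ onto $v$. Then $\norm{w-w'}\le2\epsilon\sqrt n/\gamma$. Each row of $Y$ has norm at most $\sqrt n$, so
\[
\norm{Yw'/n-\lambda w}_\infty\le\epsilon+2\epsilon/\gamma<|\lambda|.
\]
The vector $Yw'/n$ is a multiple of $v$, and its coordinates have the signs of those of $\lambda w$. Hence $(\sgn v_i)_i=\pm w$.
\end{proof}

For the next lemma, $M$ is an arbitrary real matrix with rows and columns indexed by $0,\dots,m$. Let $\ell_i(M)$ be the minimum in \eqref{eq:ell} with row $i$ in the role of row $0$. Put $u_i=e_i-m^{-1}\sum_{l\ne i}e_l$, and let $\Pi_i$ be the orthogonal projection onto $\{a:a_i=0,\ \one\T a=0\}$. Define
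\[
D_{ij}=u_i\T Mu_j-u_i\T M\,\Gamma_\kappa(\Pi_iM\Pi_j)\,Mu_j .
\]
This is the error in predicting $M_{ij}$ from the other entries by a regularized Nystr\"om formula with row and column intercepts.

\begin{lemma}[Two-sided leave-one-out inequality]\label{lem:loo}
With $\omega(t)=t(1+t)^2$,
\[
\sum_{i,j}D_{ij}^2\le\frac\kappa2\sum_i\bigl[\omega(\ell_i(M))+\omega(\ell_i(M\T))\bigr].
\]
\end{lemma}

\begin{proof}
We use two standard devices of random matrix theory, a symmetric dilation and a Ward identity. Put $\eta=\sqrt\kappa$, and regard $Z=\Pi M\Pi$ as an operator on $V=\one^\perp$. On $V\oplus V$,
\begin{equation}\label{eq:dilation}
S=\begin{pmatrix}\eta&Z\\Z\T&-\eta\end{pmatrix}
\quad\text{has inverse}\quad
\begin{pmatrix}P&Q\\Q\T&-P'\end{pmatrix},
\end{equation}
where $P=\eta(ZZ\T+\kappa)^{-1}$, $P'=\eta(Z\T Z+\kappa)^{-1}$ and $Q\T=\Gamma_\kappa(Z)$. Extend these three operators by zero on $\one$. Direct multiplication gives
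\begin{equation}\label{eq:ward}
P^2+QQ\T=P/\eta,\qquad(P')^2+Q\T Q=P'/\eta .
\end{equation}

Put $b=\norm{u_i}^2=1+1/m$. Then $\Pi e_i=u_i/b$, and $V=\mathbb Ru_i\oplus\ran\Pi_i$ orthogonally. The compression of $S^{-1}$ to the plane with orthonormal basis $b^{-1/2}(u_i,0)$, $b^{-1/2}(0,u_j)$ is therefore
\[
b\begin{pmatrix}P_{ii}&Q_{ij}\\Q_{ij}&-P'_{jj}\end{pmatrix}.
\]
Its inverse is the Schur complement of the block of $S$ on $\ran\Pi_i\oplus\ran\Pi_j$. That block has the form \eqref{eq:dilation}, with $\Pi_iM\Pi_j$ in place of $Z$. The components of $S(u_i,0)$ and $S(0,u_j)$ in this subspace are $(0,\Pi_jM\T u_i)$ and $(\Pi_iMu_j,0)$. Hence the off-diagonal entry of the Schur complement is $D_{ij}/b$. Inverting the $2\times2$ matrix gives
\begin{equation}\label{eq:D}
D_{ij}=\frac{Q_{ij}}{P_{ii}P'_{jj}+Q_{ij}^2}.
\end{equation}

Since $\eta P$ is the inverse of $I+ZZ\T/\kappa$ on $V$,
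\[
\frac1{\eta P_{ii}}=\min\bigl\{\norm a^2+\kappa^{-1}\norm{Z\T a}^2:\ a\in V,\ a_i=1\bigr\}=:1+t_i .
\]
Writing $a=e_i-\sum_{l\ne i}c_le_l$ shows that $0\le t_i\le\ell_i(M)$. In the same way, $1/(\eta P'_{jj})=1+t'_j$ with $0\le t'_j\le\ell_j(M\T)$. By \eqref{eq:ward},
\[
\sum_jQ_{ij}^2\le\frac{P_{ii}}\eta-P_{ii}^2=\frac{t_i}{\kappa(1+t_i)^2},\qquad
\sum_iQ_{ij}^2\le\frac{t'_j}{\kappa(1+t'_j)^2}.
\]
By \eqref{eq:D},
\[
D_{ij}^2\le\kappa^2Q_{ij}^2(1+t_i)^2(1+t_j')^2
\le\tfrac12\kappa^2Q_{ij}^2\bigl[(1+t_i)^4+(1+t'_j)^4\bigr].
\]
Sum over $i$ and $j$, and use that $\omega$ is increasing.
\end{proof}

\begin{lemma}[Variance of the corrected average]\label{lem:variance}
Let $W\in\cD$, and compute $\Gamma$ from $X^\circ$. For distinct $i,j>2m$, put $\Delta_{ij}=X^\circ_{ij}-\lambda-X^\circ_{iR}\Gamma X^\circ_{Lj}$. These variables are centered, they are uncorrelated over distinct unordered pairs, and
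\[
\E\Delta_{ij}^2\le\frac\kappa{m+1}\E\bigl[\ell(1+\ell)^2\bigr].
\]
In particular, \eqref{eq:master} holds.
\end{lemma}

\begin{proof}
Let $\cF$ be generated by the latent positions of the landmarks and the entries among them. Let $\cF_i$ be generated by $\cF$, $U_i$, and the entries joining $i$ to the landmarks. By \eqref{eq:regular}, $\E[X^\circ_{ij}\mid\cF_i]=\lambda$ and $\E[X^\circ_{Lj}\mid\cF_i]=\lambda\one$. The analogous identities hold given $\cF_j$. Since $\Gamma$ is $\cF$-measurable, with $\Gamma\one=0$ and $\one\T\Gamma=0$,
\begin{equation}\label{eq:canonical}
\E[\Delta_{ij}\mid\cF_i]=\E[\Delta_{ij}\mid\cF_j]=0 .
\end{equation}
Variables attached to disjoint pairs are independent given $\cF$. Those attached to two pairs sharing only the vertex $i$ are independent given $\cF_i$. In both cases they are uncorrelated.

Take $M$ to be the submatrix with rows $\{i\}\cup L$ and columns $\{j\}\cup R$, with $i$ and $j$ in position $0$. Expanding the definition shows that $D_{00}-\Delta_{ij}$ is the sum of an $\cF_i$-measurable and an $\cF_j$-measurable variable, both bounded. By \eqref{eq:canonical}, it is orthogonal to $\Delta_{ij}$, so $\E\Delta_{ij}^2\le\E D_{00}^2$. The law of $M$ is invariant under row permutations, column permutations and transposition. Taking expectations in Lemma~\ref{lem:loo} gives $(m+1)^2\E D_{00}^2\le\kappa(m+1)\E\omega(\ell)$. Finally, \eqref{eq:master} follows from $\E(\Delta_{ij}+\Delta_{ji})^2\le4\E\Delta_{ij}^2$.
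\end{proof}

\section{Tools for the Lower Bounds}

We use the van Trees inequality \citep{gl} for models whose densities are smooth in a real parameter $\theta$ and bounded away from zero. Let $I_n(\theta)$ be the Fisher information and let $\Psi$ be continuously differentiable. For a smooth, compactly supported prior density $p$ with finite information, every estimator satisfies
\[
\int\E_\theta(\widehat t-\Psi(\theta))^2p(\theta)\,d\theta\ge\frac{(\int\Psi'p)^2}{\int I_np+\int(p')^2/p}.
\]
Suppose that $I_n/a_n$ converges uniformly near $0$ to a continuous function $I$, where $a_n\to\infty$ and $I(0)>0$. Letting $n\to\infty$ and then concentrating $p$ at $0$ gives, for every small $\theta_0>0$,
\begin{equation}\label{eq:vt}
\liminf_{n\to\infty}\ \inf_{\widehat t}\sup_{|\theta|\le\theta_0}a_n\E_\theta(\widehat t-\Psi(\theta))^2\ge\frac{\Psi'(0)^2}{I(0)}.
\end{equation}

\begin{lemma}[Degenerate approximations]\label{lem:block}
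\leavevmode
\begin{enumerate}
\item Let $W_0\in\cD$ have $r$th eigenfunction $\phi$. There is a graphon $W_1$ with values in $[\gamma^2/8,1/2]$ such that $T_{W_1}\phi\in\mathbb R\phi$ and $\ker T_{W_0}\subset\ker T_{W_1}$. If $W_0$ is a block model, so is $W_1$, on the same blocks.
\item The block models in $\cD$ whose probability matrices are invertible and have entries in $(0,1)$ are $L^2$-dense in $\cD$.
\item If $\gamma<1/(4r^2)$, then $\cD$ contains a zero-one block model.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\phi$ is constant, take $W_1=1/2$. Otherwise, on each of the two sets $\{\phi=\pm1\}$, let $h_0$ be the reciprocal of the measure of that set. Then $h_0\ge1$, $\int h_0=2$ and $h_0\perp\phi$. The function $h=T_{W_0}h_0$ satisfies $\gamma\le|T_{W_0}\phi|\le h\le2$, and it is orthogonal to $\phi$ and to $\ker T_{W_0}$. Take $W_1=h\otimes h/8$.

(2) Average $(1-\epsilon)W_0+\epsilon W_1$ over the products of the cells of a fine partition that refines $\{\phi=\pm1\}$. The result has values in $(0,1)$ and retains the eigenfunction $\phi$. Add $t/w_a$ to the diagonal entry of block $a$, where $w_a$ is the size of that block. This again retains $\phi$, and it makes the matrix invertible for all small $t>0$. Apply Remark~\ref{rem:stable}.

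(3) For $q\ge|r|$, form a random set $S\subset\mathbb Z_2^q$ by including each $a$ independently with probability
\[
\frac12+\frac{\sgn r}{4r^2}\sum_{i=1}^{|r|}i(-1)^{a_i}.
\]
Consider the model with $2^q$ equal blocks and probabilities $1_S(a+b)$. The characters of $\mathbb Z_2^q$ are sign-valued eigenfunctions, and the eigenvalues are the Fourier coefficients of $1_S$. Their expectations are $1/2$, the numbers $i\sgn(r)/(4r^2)$ for $1\le i\le|r|$, and otherwise zero. By Hoeffding's inequality and a union bound, all the coefficients are within $O(\sqrt{q2^{-q}})$ of their expectations with positive probability. For large $q$, such a model lies in $\cD$.
\end{proof}

For the next lemma, let $\phi$ be any sign-valued function. Let $\chi_{\nu a}\ge0$, for $\nu\le G$ and $a\le J$, be functions on $[0,1]$ that sum to one and each have integral $1/(GJ)$. Let $\xi^1,\dots,\xi^G$ be independent symmetric $J\times J$ matrices, independent of the $U_i$. Their entries on and above the diagonal are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. For $t\in\{0,t_1\}$, where $t_1=1/(4J\sqrt G)$, define
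\[
\theta^\nu=\Pi\xi^\nu\Pi+t\one\one\T,\qquad
\Theta(x,y)=\phi(x)\phi(y)\sum_{\nu,a,b}\theta^\nu_{ab}\,\chi_{\nu a}(x)\chi_{\nu b}(y).
\]

\begin{lemma}[A hidden shift of the eigenvalue]\label{lem:hidden}
We have $|\Theta|\le5$ and $T_\Theta\phi=(t/G)\phi$. Put $S_\nu=\{a:\chi_{\nu a}(U_i)\ne0\text{ for some }i\le n\}$, and suppose that $\max_\nu|S_\nu|\le J/2$ with probability at least $9/10$. Then the laws of $\bigl((U_i)_i,(\Theta(U_i,U_j))_{i,j}\bigr)$ under $t=0$ and $t=t_1$ are within total variation distance $1/2$.
\end{lemma}

\begin{proof}
The first claims follow from $|\theta^\nu_{ab}|\le4+t$ and $\theta^\nu\one=tJ\one$.

Condition on latent positions with $\max_\nu|S_\nu|\le J/2$. The observations depend only on the restrictions of the $\theta^\nu$ to $S_\nu\times S_\nu$. Let $y^\nu\in\mathbb R^J$ equal $1$ on $S_\nu$ and $-|S_\nu|/(J-|S_\nu|)$ elsewhere. Then $\Pi y^\nu=y^\nu$ and $\norm{y^\nu}_\infty\le1$. Therefore
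\[
\Pi\xi^\nu\Pi+t_1\one\one\T\quad\text{and}\quad\Pi\bigl(\xi^\nu+t_1y^\nu(y^\nu)\T\bigr)\Pi
\]
agree on $S_\nu\times S_\nu$. Changing $t$ from $0$ to $t_1$ thus has the same effect on the observations as translating at most $GJ^2$ independent variables, each by at most $t_1$.

Let $h$ be the square root of their density. Then $\int(h(x)-h(x-u))^2dx\le u^2\int(h')^2=\pi^2u^2/4$. This squared Hellinger distance is subadditive over products, and its square root bounds total variation. The conditional total variation distance is therefore at most $\pi t_1J\sqrt G/2=\pi/8$. Finally, $\pi/8+1/10<1/2$.
\end{proof}

\section{Estimation of the Other Modes}

\begin{proof}[Proof of Theorem~\ref{thm:other}]
Take $\delta$ so small that $\lambda_k$ is simple, with a gap bounded below, for all $W\in\cD$ within $\delta$ of $W_0$. For such $W$, write $\mu=\lambda_k$, $\psi=\varphi_k$ and $f=\mu(\psi^2-1)$. Let $H$ be the operator with kernel $F-\lambda$. It annihilates constants and agrees with $T_F$ on functions of mean zero, so $\ker H=\mathbb R1\oplus\phi\ker T_W$. Let $g$ be the projection of $f$ onto $\ker H$ at $W=W_0$. Since $\int f=0$,
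\[
g=\mu\,\phi\,\mathsf P_0(\phi\psi^2),\qquad\int g=0,\qquad\ip fg=\norm g_2^2=V_k .
\]

\textbf{Upper bound and limit law.}
For a function $b$, write $[b]=(b(U_i))_i$ and $\bar b=n^{-1}\sum_ib(U_i)$. Write $Z\prec a_n$ if $|Z|\le a_n\log^Cn$ outside an event of probability $O(n^{-2})$. Write $Z\approx Z'$ if, outside such an event, $|Z-Z'|$ is bounded by a variable whose $L^2$ norm is at most $n^{-1}\log^Cn$. All constants are uniform over the neighborhood. For deterministic functions $a,b$ bounded by a power of $\log n$,
\begin{gather}
\bar b-\textstyle\int b\prec n^{-1/2},\qquad\norm{Y[b]/n-[T_Wb]}\prec1,\label{eq:c1}\\
n^{-2}[a]\T Y[b]\approx\overline{a\,T_Wb}+\overline{b\,T_Wa}-\ip a{T_Wb}.\label{eq:c2}
\end{gather}
The first line is Hoeffding's inequality. The second is the Hoeffding decomposition, whose remaining terms are uncorrelated over distinct unordered pairs. Replacing $a,b$ by $\phi a,\phi b$ gives the same statements with $X^\circ,T_F$ in place of $Y,T_W$.

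By \eqref{eq:c1}, $\norm{(Y/n-\mu)[\psi]}\prec1$ and $\overline{\psi^2}-1\prec n^{-1/2}$. Lemma~\ref{lem:sign}(1) separates $\mu$ from all eigenvalues of $Y/n$ except the $k$th. So the component of $[\psi]$ orthogonal to $v'$ has norm $\prec1$. For a suitable sign of $v'$, it follows that
\begin{equation}\label{eq:align}
\norm{\sqrt n\,v'-[\psi]}\prec1,\qquad\frac{\lambda_k(Y)}n-\mu\prec n^{-1/2},\qquad
\frac{\lambda_k(Y)}n-\frac{[\psi]\T Y[\psi]}{n^2\,\overline{\psi^2}}\prec n^{-1}.
\end{equation}
The first estimate also gives $\norm{\sqrt n\,v'}_\infty\prec1$. Together with \eqref{eq:c2}, these bounds show that
\[
\norm{\widehat f-[f]}\prec1,\qquad\lambda_k(Y)/n-\mu\approx\bar f .
\]

Put $b=(H-\mathrm i\tau)^{-1}f$ and $a=\operatorname{Re}b=H(H^2+\tau^2)^{-1}f$. Both have mean zero. Since $\norm b_2\le\norm f_2/\tau$ and $\mathrm i\tau b=Hb-f$, we have $\norm b_\infty\le C\tau^{-2}$. We may work on the event $X=X^\circ$. As $b$ and $Hb$ have mean zero, \eqref{eq:c1} gives
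\[
\norm{\mathsf H[b]-[Hb]}\prec1,\qquad\norm{\mathsf d}\prec1 .
\]
Thus $\norm{(\mathsf H-\mathrm i\tau)[b]-\widehat f}\prec1$. Apply $(\mathsf H-\mathrm i\tau)^{-1}$, whose norm is at most $\log n$, and take real parts. This gives $\norm{\mathsf H(\mathsf H^2+\tau^2I)^{-1}\widehat f-[a]}\prec1$. By \eqref{eq:c2} and $T_F1=\lambda$,
\[
n^{-1}\widehat f\,\T\mathsf H(\mathsf H^2+\tau^2I)^{-1}\mathsf d
\approx n^{-2}([a]-\bar a\one)\T X^\circ\one
\approx(\lambda\bar a+\overline{Ha})-\lambda\bar a=\overline{Ha}.
\]
Before clipping, we therefore have
\[
\widehat\mu-\mu\approx\overline{g_\tau},\qquad g_\tau=f-Ha=\tau^2(H^2+\tau^2)^{-1}f .
\]
Clipping bounds the loss on the exceptional event, so $n\E(\widehat\mu-\mu)^2\le\norm{g_\tau}_2^2+o(1)$ uniformly. By the spectral theorem, $\norm{g_\tau}_2$ is increasing in $\tau$, and $g_\tau\to g$ in $L^2$ at $W_0$ as $\tau\downarrow0$. For fixed $\tau_0>0$, the norm $\norm{g_{\tau_0}}_2$ is continuous in $W\in\cD$. Bound $\norm{g_\tau}_2$ by $\norm{g_{\tau_0}}_2$, and let $n\to\infty$, $\delta\downarrow0$ and $\tau_0\downarrow0$ in this order. This gives the upper bound $V_k$. At $W_0$ we have $|\mu|<1$, so $\sqrt n(\widehat\mu-\mu)=\sqrt n\,\bar g+o_p(1)$, and the limit law follows.

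\textbf{Lower bound.}
We may assume $g\ne0$. We would like to tilt the latent distribution in the direction $g$, but $g$ may be unbounded. We first pass to a nearby graphon with a bounded direction.

Let $\phi$ be the eigenfunction at $W_0$, and put $W'=(1-\epsilon)W_0+\epsilon W_1$, with $W_1$ from Lemma~\ref{lem:block}(1). This graphon is bounded away from $0$ and $1$, has the eigenfunction $\phi$, and annihilates $\phi g$. Fix a bounded function $y_0\perp\phi$ with $\ip{y_0}{\phi g}\ne0$. For a bounded $g'$ of mean zero that is close to $g$ in $L^2$, put
\[
h=\phi g',\qquad e=T_{W'}h,\qquad y=y_0/\ip{y_0}h,
\]
\[
W''=W'-y\otimes e-e\otimes y+\ip he\,y\otimes y .
\]
Since $y$ and $e$ are orthogonal to $\phi$, we have $T_{W''}\phi=T_{W'}\phi$. Direct calculation gives $T_{W''}h=0$. Also $\norm e_\infty\le\norm{g'-g}_2$. So if $\epsilon$ is small and then $g'$ is close enough to $g$, the kernel $W''$ is a graphon in $\cD$ with $\norm{W''-W_0}_2<\delta$. Let $\mu'',\psi''$ be its $k$th eigenpair.

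Let $q_\theta$ be the quantile function of the density $1+\theta g'$, and put $W_\theta(x,x')=W''(q_\theta(x),q_\theta(x'))$. Because $T_{W''}(\phi g')=0$, the function $\phi\circ q_\theta$ is an eigenfunction of $W_\theta$, with eigenvalue $\lambda_r(W'')$. As $\theta\to0$, the maps $q_\theta$ tend uniformly to the identity and the densities stay bounded. Approximating $W''$ by continuous functions then shows that $W_\theta\to W''$ in $L^2$. Hence, for small $\theta$, the graphon $W_\theta$ is in $\cD$ and within $\delta$ of $W_0$.

Its operator is unitarily equivalent to $(1+\theta g')^{1/2}T_{W''}(1+\theta g')^{1/2}$. So $\lambda_k(W_\theta)$ is smooth in $\theta$, with derivative $\mu''\int g'(\psi'')^2$ at zero. The data can be generated, without knowing $\theta$, from $n$ independent draws from $1+\theta g'$. These draws have Fisher information $n\int(g')^2/(1+\theta g')$. By \eqref{eq:vt},
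\[
\liminf_{n\to\infty}\inf_{\widehat t}n\mathcal R_{n,\delta}(\widehat t,k)\ge
\frac{\bigl(\mu''\int g'(\psi'')^2\bigr)^2}{\norm{g'}_2^2}.
\]
Let $g'\to g$ and then $\epsilon\downarrow0$. The functions $\psi''$ are uniformly bounded and converge in $L^2$, up to sign, to the $k$th eigenfunction of $W_0$. The right side therefore tends to $\ip fg^2/\norm g_2^2=V_k$.
\end{proof}

\end{document}
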